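# A Stable Cyclic Index: How Many Linear Sensors Give Well-Conditioned Recovery of a Stable Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic index of a transition matrix is the least number of sensors that make a linear model observable, but it says nothing about noise. We find the corresponding count for well-conditioned recovery. Let $A$ be an $M\times M$ contraction with spectral radius less than one, not necessarily normal. Sensors are arbitrary fixed linear functionals, read at all times, and there is no process noise. Put $A_z=(A-z)(I-\bar zA)^{-1}$ and $\ell_*=\sup_{|z|<1}\operatorname{tr}(I-A_z^*A_z)$. We prove that order $\ell_*$ sensors are necessary and sufficient to bring the condition number of the observability Gramian below an absolute constant. For a general target $\kappa\ge2$, an explicit number $\ell_\kappa$ of sensors is necessary, and $O(\ell_\kappa\log\log4\kappa)$ sensors achieve $\kappa^{O(1)}$. All implied constants are absolute. For point sensors and translation-invariant models, $O(\ell_\kappa\log 2M)$ random locations achieve $O(\kappa^8)$, and this logarithm cannot be removed.

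## 1 Introduction

Kingravi, Maske and Chowdhary [1] model a spatiotemporal field by a kernel expansion whose $M$ weights evolve linearly. They show that the number of sensors needed for observability is governed by the cyclic index $\ell$ of the transition matrix, the largest geometric multiplicity of an eigenvalue. They conclude that the sensor count is essentially independent of $M$.

Observability, however, is a rank condition. A generic matrix has $\ell=1$, although recovery from one sensor can amplify noise exponentially in $M$. A designer needs to know how many sensors keep the amplification below a given level, and whether that number is still free of $M$. We answer this for all stable transition matrices, in any Hilbert norm that the dynamics does not increase. The lower bounds are elementary. The contribution lies in the upper bounds, whose constants depend neither on the dimension nor on the number of sensors.

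### 1.1 Related Work

Lower bounds on control energy and estimation error with few actuators or sensors appear in [2, 3]. In dynamical sampling, Aldroubi et al. [4] related stable recovery of a diagonal system from one sensor to Carleson's interpolation condition. Cabrelli et al. [5] treated normal operators with finitely many sensors. For general operators they reduced stable recovery to similarity to a strongly stable contraction of finite defect. Aguilera et al. [6] express the least number of sensors as the smallest defect among all similar contractions. These general results involve an unknown similarity and do not bound its condition number.

Finiteness of $\ell_*$ is known in operator theory as *uniform trace boundedness*. It appears in criteria for similarity to normal operators [7] and to isometries [8]. I know of no published result that turns it into a sensor count with absolute constants.

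Three earlier ideas shape the proofs. Proposition 3 is a scaling argument in the spirit of Forster [9]. Proposition 6 combines Carleson's stopping-time method [10] with the exponential damping of Jones [11]. Theorem 3 parallels the Alon–Roichman theorem and its sharpness for abelian groups [12].

## 2 Preliminaries on Gramians and Möbius Transforms

The field is $f_\tau(x)=\psi(x)w_\tau$, where $\psi(x)$ is a row of $M$ features, and
$$w_{\tau+1}=Aw_\tau,\qquad y_\tau=Kw_\tau+\text{noise},\qquad \tau=0,1,2,\dots$$
The measurement map $K\in\mathbb C^{N\times M}$ has one row per sensor. Define $O_Kw=(KA^\tau w)_{\tau\ge0}$ and the Gramian $G_K=O_K^*O_K$.

**Throughout, $\|A\|\le1$ and $A$ has spectral radius less than one.** Then $G_K$ is the unique solution of $G-A^*GA=K^*K$. Any asymptotically stable model can be put in this form. If the features are independent in $L^2(\mu)$ for a probability measure $\mu$, use coordinates orthonormal for the energy $\|w_0\|^2=\sum_\tau\int|f_\tau|^2d\mu$. In these coordinates
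$$I-A^*A=\int\psi(x)^*\psi(x)\,d\mu(x).\tag{1}$$

Under unit white noise, the least-squares estimate of $w_0$ has covariance $G_K^{-1}$. Normalize the gain by $\|G_K\|=1$. The worst error variance is then $\operatorname{cond}G_K$, the ratio of the extreme eigenvalues. Under (1), this is the factor lost relative to observing the field everywhere.

For $z$ in the unit disc, set $A_z=(A-z)(I-\bar zA)^{-1}$. Direct expansion gives, for Hermitian $P$,
$$P-A_z^*PA_z=(1-|z|^2)(I-zA^*)^{-1}(P-A^*PA)(I-\bar zA)^{-1}.\tag{2}$$

Call $P\succ0$ a *metric* if $A^*PA\preceq P$, or equivalently $AP^{-1}A^*\preceq P^{-1}$. By (2), $P^{1/2}A_zP^{-1/2}$ is then a contraction. Let $\sigma_1\le\dots\le\sigma_M$ be its singular values, put $\sigma_j=1$ for $j>M$, and define
$$\pi_N(z;P)=\prod_{j>N}\sigma_j^2,\qquad d(z;P)=\sum_j(1-\sigma_j^2).$$
Note that
$$d(z;P)=\operatorname{tr}P^{-1}(P-A_z^*PA_z)=\operatorname{tr}P(P^{-1}-A_zP^{-1}A_z^*).\tag{3}$$

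**Definition 1. (Stable Cyclic Indices)** For $\kappa\ge1$, let
$$\ell_*=\sup_{|z|<1}d(z;I),\qquad \ell_\kappa=\min\{N\ge1:\ \pi_N(z;I)\ge\kappa^{-N}\text{ for all }|z|<1\}.$$

**Remark 1.** The number of zero singular values of $A_z$ is $\dim\ker(A-z)$. Hence $\ell_*\ge\ell$ and $\ell\le\ell_\kappa\le M$. Since $A_z=-zI$ when $|z|=1$, compactness gives $\ell_\kappa=\ell$ for all large $\kappa$.

The letters $C,c$ denote positive absolute constants, which may change from line to line.

## 3 Main Results

**Theorem 1.** *Every $K$ with $G_K\succ0$ has at least $\ell_*/(1+\log\operatorname{cond}G_K)$ rows. There is a $K$ with at most $C\ell_*$ rows and $\operatorname{cond}G_K\le C$.*

The next result describes the trade-off between sensors and noise amplification.

**Theorem 2.** *Let $\kappa\ge2$.*

*(a) Every $K$ with $\operatorname{cond}G_K\le\kappa$ has at least $\ell_\kappa$ rows.*

*(b) There is a $K$ with at most $C\ell_\kappa\log\log4\kappa$ rows and $\operatorname{cond}G_K\le\kappa^C$.*

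*(c) Among complex maps with $9\ell_\kappa$ rows and $G_K\succ0$, the function $\log\det G_K-\operatorname{tr}G_K$ attains its maximum. Every local maximizer has $\operatorname{cond}G_K\le CM^4\kappa$.*

The rows of these maps are general linear functionals. If $A$ is real, they can be made real by doubling their number, since stacking $\operatorname{Re}K$ and $\operatorname{Im}K$ gives the Gramian $\operatorname{Re}G_K$.

A point sensor is a row $\psi(x)$. For these we use a quantitative analogue of the shadedness condition of [1].

**Definition 2. (Shading Constant)** Let $\mathcal A$ be the unital algebra generated by $A$ and $A^*$. A model satisfying (1) is *$\nu$-shaded* if $\psi(x)Y\psi(x)^*\le\nu\int\psi Y\psi^*d\mu$ for all $x$ and all positive semidefinite $Y\in\mathcal A$.

A translation-invariant model on a torus, with $\mu$ uniform, is 1-shaded. Indeed, $\mathcal A$ is diagonal in the Fourier basis, and each feature has constant modulus.

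**Theorem 3.** *(a) Suppose the model is $\nu$-shaded, $\kappa\ge2$ and $0<\delta<1$. Then $n\ge C\nu\ell_\kappa\log(2M/\delta)$ independent locations drawn from $\mu$ give $\operatorname{cond}G_K\le C\kappa^8$ with probability at least $1-\delta$.*

*(b) For each even $M$ there is a translation-invariant model on the circle with $\ell_*\le32$ in which any $n$ point sensors, with any gains, have $\operatorname{cond}G_K\ge cM^{2/n}$.*

## 4 Discussion of Theoretical Results

No canonical form can give the count in Theorem 1. The nilpotent $M\times M$ shift has $\ell_*=1$ by (2). Half of this matrix has the same Jordan form, but $z=0$ shows that its index is $\ell_*\ge3M/4$.

The observation in [1] that complex dynamics need fewer sensors survives in a quantitative form. Schur's inequality gives
$$\ell_*\le\sup_z\sum_j\frac{(1-|z|^2)(1-|\lambda_j|^2)}{|1-\bar z\lambda_j|^2},\tag{4}$$
where $\lambda_j$ are the eigenvalues of $A$, with equality for normal $A$. Thus, among contractions with a given spectrum, the normal ones need the most sensors, up to constants.

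Some surplus over $\ell_\kappa$ is unavoidable in Theorem 2(b). Take $N\ge3$, $\epsilon=2^{1-N/2}$, and $A=\operatorname{diag}(0,\dots,0,\epsilon)$ of size $N+1$. The triangle inequality for the pseudohyperbolic distance gives $\pi_N(z;I)\ge\epsilon^2/4$, so $\ell_2=N$. But any $N$-row map annihilates a unit vector $w$, and then
$$\langle G_Kw,w\rangle=\langle G_KAw,Aw\rangle\le\epsilon^2\|G_K\|.$$
So exactly $\ell_2$ sensors may force a condition number of $2^{\ell_2-2}$, whereas $C\ell_2$ sensors always achieve an absolute constant.

Finally, Theorem 3(b) qualifies the conclusion of [1]. At a fixed noise amplification, the sensor count is free of $M$ for general linear sensors, but it can grow like $\log M$ for point sensors.

## 5 Proofs of Main Theorems

### 5.1 Filters and Cited Results

Identify square-summable sequences $(y_\tau)$ with functions $\sum y_\tau\zeta^\tau$ in the Hardy space $H^2$. Let $S$ be the forward shift. The unit vector $k_z=\sqrt{1-|z|^2}\,(z^\tau)_\tau$ satisfies $S^*k_z=zk_z$.

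A bounded analytic matrix function $F=\sum F_k\zeta^k$ acts on vector sequences by $(F(S^*)y)_\tau=\sum_kF_ky_{\tau+k}$. This action is multiplicative and has norm $\|F\|_\infty$. Moreover,
$$F(S^*)O_K=O_{K'},\qquad K'=\sum_kF_kKA^k.\tag{5}$$
A filtered output is therefore the output of another set of fixed sensors. For scalar $\varphi$ we have $\varphi(S^*)O_K=O_K\varphi(A)$.

Put $D=(I-A^*A)^{1/2}$. Then $O=O_D$ is an isometry. Write $O_1,\dots,O_M:\mathbb C^M\to H^2$ for its components, and set
$$\Phi(\Xi)=\sum_aO_a^*\Xi O_a,\qquad\Psi(R)=\sum_aO_aRO_a^*.$$
These maps preserve order. They satisfy $\Phi(I)=I$ and $\operatorname{tr}\Xi\Psi(R)=\operatorname{tr}\Phi(\Xi)R$. Also $\Phi(\Xi)=\sum_{s,\tau}\Xi_{s\tau}A^{*s}D^2A^\tau$ belongs to $\mathcal A$.

Besides standard facts about harmonic and outer functions [10], we use four results.

* **Commutant lifting** [13]. A contraction that is defined on a backward-shift-invariant subspace and intertwines backward shifts extends to a filter $F(S^*)$ with $\|F\|_\infty\le1$. In particular, $G_{K_1}\preceq G_{K_2}$ implies $O_{K_1}=F(S^*)O_{K_2}$ for such an $F$.
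* **Corona theorem** [14]. If countably many analytic functions satisfy $\delta^2\le\sum|f_j|^2\le1$ on the disc, there are analytic $\gamma_j$ with $\sum\gamma_jf_j=1$ and $(\sum|\gamma_j|^2)^{1/2}\le C\delta^{-4}$.
* **Covariance estimate** [15]. If $Z$ is $q\times M$ with independent real $N(0,1/q)$ entries, then $\mathbb E\|Y^*(Z^TZ-I)Y\|\le C(\|Y\|\|Y\|_F/\sqrt q+\|Y\|_F^2/q)$. The case of complex $Y$ follows by separating real and imaginary parts.
* **Matrix Chernoff bound** [16]. Take $n\ge Cb\log(2M/\delta)$ i.i.d. positive semidefinite $M\times M$ matrices with mean $I$ and norm at most $b$. With probability at least $1-\delta$, their average has spectrum in $[1/2,3/2]$.

### 5.2 Lower Bounds and the Determinant Design

**Proposition 1.** *For a metric $P$, each of $\pi_N(z;P)$ and $\pi_N(z;I)$ is at most $(\operatorname{cond}P)^N$ times the other. Also $d(z;P)\le N-\log\pi_N(z;P)$.*

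*Proof.* Conjugation by $P^{1/2}$ preserves the product of all squared singular values. It changes each of the $N$ smallest by a factor between $1/\operatorname{cond}P$ and $\operatorname{cond}P$. This proves the first claim when $A_z$ is invertible, and continuity gives the rest. The second claim follows from $1-x\le\min(1,-\log x)$. ∎

If $K$ has $N$ rows and $G_K\succ0$, then (2) gives $\pi_N(z;G_K)=1$. Hence $\pi_N(z;I)\ge(\operatorname{cond}G_K)^{-N}$. This proves **Theorem 2(a)** and the first assertion of **Theorem 1**.

From now on fix $\kappa\ge2$ and write $N=\ell_\kappa$. The next proposition turns pointwise estimates into operator estimates.

**Proposition 2.** *Let $0\preceq\Xi\preceq I$ on $H^2$ satisfy $S\Xi S^*\preceq\Xi$. If $\langle\Xi k_z,k_z\rangle\ge\xi>0$ for all $z$, then $\Xi\succeq c\xi^4I$.*

*Proof.* Write $\Xi-S\Xi S^*=\sum_jf_jf_j^*$ with $f_j\in H^2$. Since $S^\tau\Xi S^{*\tau}\to0$ strongly, telescoping gives $\Xi=\sum_jf_j(S)f_j(S)^*$. Thus $\sum_j|f_j(\bar z)|^2=\langle\Xi k_z,k_z\rangle\in[\xi,1]$. With $\gamma_j$ from the corona theorem,
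$$\|y\|^2=\sum_j\langle\gamma_j(S)y,f_j(S)^*y\rangle\le C\xi^{-2}\|y\|\langle\Xi y,y\rangle^{1/2}.\qquad∎$$

*Proof of Theorem 2(c).* Put $q=9N\ge\ell$. Observable maps with $q$ rows exist by the rational canonical form. The objective has compact superlevel sets, because $\operatorname{tr}G_K\ge\|K\|_F^2$. So it attains its maximum.

Let $K$ be a local maximizer, $G=G_K$ and $\chi=\operatorname{cond}G$. Scaling $K$ shows that $\operatorname{tr}G=M$. Let $\Pi=O_KG^{-1}O_K^*$. For any direction $E$, the Laplacian of the objective along $K+sE$, $s\in\mathbb C$, is nonpositive at $s=0$. This reads
$$\operatorname{tr}G^{-1}O_E^*(I-\Pi)O_E\le\operatorname{tr}G_E.$$
Sum over the $qM$ maps $E$ obtained by placing one row of $D$ in one of the $q$ positions, with zeros elsewhere. We obtain
$$\operatorname{tr}G^{-1}\Phi(\Xi)\le M,\qquad\text{where }\Xi=\frac1q\sum_{i=1}^q(I-\Pi)_{ii}.\tag{6}$$

The projection $I-\Pi$ has shift-invariant range, so $S\Xi S^*\preceq\Xi$. By (2) and (3), $\sum_i\langle\Pi_{ii}k_z,k_z\rangle=d(z;G)$. In the metric $G$ we have $\sigma_j=1$ for $j>q$. The arithmetic–geometric mean inequality and Proposition 1 give
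$$\langle\Xi k_z,k_z\rangle=\frac1q\sum_{j\le q}\sigma_j^2\ge\tfrac89\,\pi_N(z;G)^{1/(8N)}\ge\tfrac89(\kappa\chi)^{-1/8}.$$
By Proposition 2 and (6), $\|G^{-1}\|\le CM(\kappa\chi)^{1/2}$. Hence $\chi\le CM^2(\kappa\chi)^{1/2}$, which is the claim. ∎

### 5.3 Reweighting Time

We next weight the output sequences so that no temporal pattern carries more than $5N$ dimensions of the state.

**Proposition 3.** *There is an operator $\Xi$ on $H^2$ with $c\kappa^{-4}I\preceq\Xi\preceq I$ such that $P=\Phi(\Xi)$ is a metric and*
$$\Xi^{1/2}\Psi(P^{-1})\Xi^{1/2}\preceq5N\,I.\tag{7}$$

*Proof.* For $0<\eta\le1$ and $R\succ0$, define
$$\mathcal F(R)=\log\det R-\eta\operatorname{tr}R-5N\log\det\Big(I+\frac{\Psi(R)}{5N}\Big).$$
All the operators $\Psi(R)$ are supported on one finite-dimensional space. The superlevel sets of $\mathcal F$ are compact, so it has a maximizer $R$ subject to $ARA^*\preceq R$. Put $\Xi=(I+\Psi(R)/(5N))^{-1}$.

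We first show that the constraint can be dropped. Since $S^*\Psi(R)S=\Psi(ARA^*)$, we have $S^*\Xi^{-1}S\preceq\Xi^{-1}$. This is equivalent to $S\Xi S^*\preceq\Xi$. Therefore $A^*\Phi(\Xi)A=\Phi(S\Xi S^*)\preceq\Phi(\Xi)$, and $R_+=(\eta I+\Phi(\Xi))^{-1}$ satisfies the constraint. Concavity of $\log\det$ gives
$$\mathcal F(R')\ge\log\det R'-\operatorname{tr}R_+^{-1}R'+\text{const},$$
with equality at $R'=R$. The right side is maximized only at $R_+$. Hence $R=R_+$, which says that $R$ is a critical point of $\mathcal F$.

For Hermitian $H$, the function $\mathcal F$ is concave along $s\mapsto R^{1/2}e^{sH}R^{1/2}$. Indeed, its first term is linear in $s$ and the trace is convex. By the Cauchy–Binet formula, the last determinant is a nonnegative combination of exponentials in $s$, so it is log-convex. These curves reach every positive definite matrix. Thus $R$ is an unconstrained global maximizer.

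Now fix $z$ and put $T=A_z$. Let $\Pi$ project onto the left singular vectors of $T$ that belong to its $N$ smallest singular values. We compare $R$ with
$$R'=TRT^*+\Pi.$$
Clearly $\operatorname{tr}R'\le\operatorname{tr}R+N$.

Let $\lambda>0$ be the least eigenvalue of $\Xi$, so that $R^{-1}\succeq\lambda I$. Write $R$ in blocks according to the first $N$ and last $M-N$ right singular vectors of $T$. Expansion in principal minors shows that $\det R'$ is at least the determinant of the compression of $TRT^*$ to $\ker\Pi$. Thus
$$\det R'\ge\pi_N(z;I)\det R_{22}=\pi_N(z;I)\det R\,\det(R^{-1})_{11}\ge(\lambda/\kappa)^N\det R.$$

For the last term of $\mathcal F$, use the isometry $V=(S-\bar z)(I-zS)^{-1}$. It satisfies $I-VV^*=k_zk_z^*$ and $O_aT=V^*O_a$. With $X=\Psi(R)/(5N)$,
$$\det(I+V^*XV)=\det(I+X-Xk_zk_z^*)=\det(I+X)\,\langle\Xi k_z,k_z\rangle.$$
Adding $\Psi(\Pi)/(5N)$ to $V^*XV$ increases the log determinant by at most its trace, which is $1/5$.

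Combining these three estimates with $\mathcal F(R')\le\mathcal F(R)$ gives
$$\langle\Xi k_z,k_z\rangle^5\ge e^{-2}\lambda/\kappa.$$
Let $\xi=\inf_z\langle\Xi k_z,k_z\rangle>0$. Proposition 2 gives $\lambda\ge c\xi^4$. Hence $\xi\ge c/\kappa$ and $\lambda\ge c\kappa^{-4}$.

Finally, $\frac12I\preceq R\preceq C\kappa^4I$, so we may let $\eta\to0$ along a convergent subsequence. In the limit $R^{-1}=\Phi(\Xi)$, and the left side of (7) equals $5N(I-\Xi)$. ∎

*Proof of Theorem 3.* (a) Take $\Xi$ and $P$ from Proposition 3, and write $O_x=O_{\psi(x)}$. For $y\in H^2$ put $B=\sum\bar y_\tau A^\tau$. Then
$$\langle O_xP^{-1}O_x^*y,y\rangle=\psi(x)BP^{-1}B^*\psi(x)^*.$$
Since $BP^{-1}B^*\in\mathcal A$, shadedness and (1) give $O_xP^{-1}O_x^*\preceq\nu\Psi(P^{-1})$. The matrices $P^{-1/2}O_x^*\Xi O_xP^{-1/2}$ therefore have norm at most $5\nu N$, and their mean is $I$. By the Chernoff bound, with probability at least $1-\delta$,
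$$\tfrac12P\preceq\frac1n\sum_iO_{x_i}^*\Xi O_{x_i}\preceq\tfrac32P.$$
The bounds on $\Xi$ now give $c\kappa^{-4}I\preceq G_K/n\preceq C\kappa^4I$.

(b) For $1\le|k|\le M/2$, put $\lambda_k=1-2^{-|k|}$ and $\psi_k(x)=\sqrt{1-\lambda_k^2}\,e^{2\pi ikx}$. Let $A=\operatorname{diag}(\lambda_k)$. With $s=1-|z|$ and $t=2^{-|k|}$, the $k$th term in (4) is at most $4\min(s/t,t/s)$. Hence $\ell_*\le32$.

Let $h=\lfloor(M/2)^{1/n}\rfloor$. The claim is trivial if $h<8$. Otherwise, Dirichlet's approximation theorem gives $1\le k\le M/2$ such that every $kx_i$ is within $1/h$ of an integer. The fields $\cos2\pi kx$ and $\sin2\pi kx$ have the same eigenvalue and the same energy. Their measured energies differ by a factor of at least $\cot^2(2\pi/h)\ge cM^{2/n}$. ∎

### 5.4 Sensors Adapted to One Point of the Disc

To avoid all dependence on $M$, we design sensors separately for each $z$ and then merge the designs. The first step is a change of metric.

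**Proposition 4.** *For each $z$ there is a metric $P_z$ with $\operatorname{cond}P_z\le\kappa^C$ and $d(z;P_z)\le CN\log\log4\kappa$.*

*Proof.* Take $\Xi$ and $P$ from Proposition 3. Set $t=1/16$, $q=160N$ and $m=\lceil\log_2\log4\kappa\rceil$. Let $Z_1,\dots,Z_m$ be independent $q\times M$ matrices with independent circular complex Gaussian entries of variance $1/q$. Define
$$H_j=\sum_{a,b}(Z_j^*Z_j)_{ab}O_a^*\Xi O_b,\qquad B_j=\sum_{i\le j}t^{i-1}H_i+t^jP.$$
Then $0\preceq H_j\preceq G_{Z_jD}$, $\mathbb EH_j=P$ and $B_0=P$.

Condition on $B=B_{j-1}$, and put
$$\Delta=t^{j-1}B^{-1/2}(H_j-P)B^{-1/2},\qquad L_a=t^{(j-1)/2}\Xi^{1/2}O_aB^{-1/2}.$$
Since $B\succeq t^{j-1}P$, we have $\sum L_a^*L_a\preceq I$, and (7) gives $\sum L_aL_a^*\preceq5NI$. The entries of $X=Z_j^*Z_j-I$ satisfy $\mathbb EX_{ab}X_{a'b'}=\delta_{ab'}\delta_{ba'}/q$. Consequently
$$\mathbb E\Delta^2=\frac1q\sum_{a,b}L_a^*L_bL_b^*L_a\preceq\frac1{32}I.$$

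We have $B^{-1/2}B_jB^{-1/2}\succeq I+\Delta\succeq0$ and $B_j\succeq tB$. Also $2t/(1+x+t)\le4t+8x^2$ for $x\ge-1$, as one sees by splitting at $x=-1/2$. Hence
$$tB^{1/2}B_j^{-1}B^{1/2}\preceq2t\big((1+t)I+\Delta\big)^{-1}\preceq4tI+8\Delta^2.$$
The right side has conditional expectation at most $I/2$. Iterating, $\mathbb E\,t^mB_m^{-1}\preceq2^{-m}P^{-1}$.

Now consider the metric $G=\sum_{i\le m}t^{i-1}G_{Z_iD}+t^mP$. It satisfies $G\succeq B_m$ and $\mathbb EG\preceq2I$. By (2), $G-A_z^*GA_z$ is the sum of $t^m(P-A_z^*PA_z)$ and a matrix of rank at most $qm$ lying between $0$ and $G$. So (3) gives
$$\mathbb E\,d(z;G)\le qm+2^{-m}d(z;P).$$

To control the metric from above, set $P_z=(G^{-1}+2^{-m}I)^{-1}$. This is a metric with $P_z\preceq G$ and
$$ct^m\kappa^{-4}I\preceq P_z\preceq2^mI.$$
Hence $\operatorname{cond}P_z\le\kappa^C$ for every realization. The second formula in (3) gives
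$$d(z;P_z)\le d(z;G)+2^{-m}\operatorname{tr}G(I-A_zA_z^*).$$
By Proposition 1, both $d(z;P)$ and $d(z;I)$ are at most $CN\log4\kappa\le CN2^m$. Thus $\mathbb E\,d(z;P_z)\le qm+CN$, and some realization has the required property. ∎

The second step produces sensors that observe the state after a scalar filter has been applied to it.

**Proposition 5.** *Let $0<\theta\le1/2$ and $\epsilon>0$. Let $P$ be a metric with $d(z;P)\le n$, where $n\ge1$. There are a map $K$ with at most $C(\theta,\epsilon)n$ rows and a zero-free analytic function $\varphi$ such that $|\varphi|\le1$, $|\varphi(z)|\ge e^{-\epsilon}$, $G_K\preceq P$, and*
$$\|P^{1/2}\varphi(A)^pw\|\le\theta^{p-1}\|P^{1/2}w\|+8\|O_Kw\|$$
*for all $w$ and all integers $p\ge1$.*

*Proof.* Change coordinates so that $P=I$. By (2), maps with a given number of rows produce the same set of Gramians for $A$ and for $A_z$. Composing $\varphi$ with a Möbius map, we may therefore assume $z=0$.

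Define $W(\zeta)=D(I-\zeta A^*)^{-1}D$. The identity $\sum_kA^{*k}D^2A^k=I$ gives
$$W(S^*)O=O,\qquad\int\|W\|_F^2=\sum_k\|DA^kD\|_F^2=\operatorname{tr}D^2\le n,$$
where the integral is the mean over the unit circle.

Also $\|W\|_\infty\le2$. To see this, let $|\zeta|=1$ and $v=(I-\bar\zeta A)^{-1}Du$. Expanding $\|Av\|^2=\|v-Du\|^2$ gives $\|Dv\|^2\le2\operatorname{Re}\langle Dv,u\rangle$, and $Dv=W(\zeta)^*u$.

Let $Z$ be as in the covariance estimate. On the circle put
$$Y=[W,\ W^*],\qquad\rho=\|Y^*(Z^TZ-I)Y\|.$$
Then $\mathbb E\int\rho\le C(\sqrt{n/q}+n/q)$. We can thus fix a $Z$ with $q\le C(\theta,\epsilon)n$ rows and $\int\rho\le\theta\epsilon$.

Let $\varphi$ be the outer function with boundary modulus $(1+\rho/\theta)^{-1}$. Then $|\varphi(0)|\ge e^{-\epsilon}$. Put $\Delta=W(I-Z^TZ)W$. The blocks of the matrix defining $\rho$ show that $\|\Delta\|\le\rho$, and that $\|ZW\|^2$ and $\|WZ^T\|^2$ are at most $4+\rho$. Hence
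$$\|\varphi\Delta\|_\infty\le\theta,\qquad\|\varphi ZW\|_\infty\le2,\qquad\|\varphi WZ^T\|_\infty\le2.$$

Using (5), define $K$ by $O_K=\frac12(\varphi ZW)(S^*)O$. Then $G_K\preceq I$. Since $W^2(S^*)O=O$, we have
$$O=\Delta(S^*)O+(WZ^TZW)(S^*)O.$$
Iterate this identity and apply $\varphi^p(S^*)$ to obtain
$$O\varphi(A)^p=(\varphi^p\Delta^{p-1})(S^*)O+2\sum_{j=0}^{p-2}(\varphi^{p-1}\Delta^jWZ^T)(S^*)O_K.$$
The first filter has norm at most $\theta^{p-1}$. The filter acting on $O_K$ has norm at most $4\sum_j\theta^j\le8$. ∎

### 5.5 Merging the Local Designs

There are infinitely many local designs, and we can afford only a constant multiple of the sensors used by one of them. The next proposition lets designs with nearly disjoint supports share the same sensors.

**Proposition 6.** *There are absolute constants $\epsilon_0,c_0\in(0,1)$ with the following property. For each $z$ in the disc, let $\varphi_z$ be analytic and zero-free, with $|\varphi_z|\le1$ and $|\varphi_z(z)|\ge e^{-\epsilon_0}$. Then there are countably many points $z_J$ and analytic functions $\alpha_J$ such that:*

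*(i) $\sum_J|\alpha_J|\le1$;*

*(ii) for every $z$, some $J$ satisfies $|\alpha_J(z)\varphi_{z_J}(z)|\ge c_0$;*

*(iii) for each $\theta\in(0,1)$, the indices can be colored with $r(\theta)$ colors so that distinct $J,J'$ of the same color satisfy $\min(|\alpha_J|,|\alpha_{J'}|)\le\theta$ almost everywhere on the circle. Here $r(\theta)$ depends only on $\theta$.*

*Proof.* Identify the circle with $\mathbb R/\mathbb Z$. For a dyadic arc $J$ with center $x_J$, put
$$z_J=(1-|J|)e^{2\pi ix_J},\qquad b_J(x)=\big(1+\operatorname{dist}(x,x_J)/|J|\big)^{-2},\qquad u_J=-\log|\varphi_{z_J}|.$$
The function $u_J$ is nonnegative and harmonic, with $u_J(z_J)\le\epsilon_0$. The Poisson kernel at $z_J$ is comparable to $b_J/|J|$. We have $b_J\ge4/9$ on $J$, and the sum of the $b_J$ over arcs of one length is at most $C$.

For $|J|\ge|Q|$,
$$b_Q(x)\le\frac{b_J(x)}{b_J(x_Q)}\le\frac1{b_Q(x)},\qquad\int b_Jb_Q\le C|Q|\,b_J(x_Q).\tag{8}$$
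The first pair of bounds is the triangle inequality. For the integral, let $s=\operatorname{dist}(x_Q,x_J)$. The bound is immediate if $s\le|J|$. Otherwise use $b_J\le4b_J(x_Q)$ where $\operatorname{dist}(x,x_J)\ge s/2$, and $b_Q\le4|Q|^2/s^2$ elsewhere.

Call a family $\mathcal S$ of dyadic arcs *packed* if $\sum_{J\in\mathcal S,\,J\subseteq Q}|J|\le2|Q|$ for every dyadic $Q$. For a packed family, apply (8) with the roles reversed and group the arcs by their ancestors of length $|Q|$. This gives
$$\sum_{J\in\mathcal S,\ |J|\le|Q|}\int b_Jb_Q\le C|Q|.\tag{9}$$

*Selection.* Select the whole circle, and examine the other dyadic arcs in order of decreasing length. Given $Q$, let $J$ be the smallest selected arc strictly containing it. Select $Q$ if
$$u_J(z_Q)>1\qquad\text{or}\qquad\sum_{J'\text{ selected},\ |Q|<|J'|<|J|}b_{J'}(x_Q)>L,\tag{10}$$
where $L$ is a large absolute constant.

We show by induction on the generation that the selected family is packed. Assume this before the current generation. Fix a selected $J$, and call the maximal selected arcs strictly inside it, up to the current generation, its *children*.

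Write $u_J$ as the Poisson integral of a positive measure. The part of this measure outside $3J$ contributes at most $C\epsilon_0\le1/2$ to $u_J(z_Q)$ for $Q\subset J$, provided $\epsilon_0$ is small. The part on $3J$ has mass at most $C\epsilon_0|J|$. Its contribution is bounded by a constant times its Hardy–Littlewood maximal function at any point of $Q$. By the weak-type inequality, the children satisfying the first condition in (10) have total length at most $C\epsilon_0|J|$.

On a child satisfying the second condition, (8) gives $b_J\sum b_{J'}\ge(4/9)^2L$. Here the sum runs over the selected arcs shorter than $J$ from before the current generation. By (9), these children have total length at most $C|J|/L$.

Fix $\epsilon_0$ small and $L$ large, so that all children together have length at most $|J|/2$. Summing a geometric series proves packing and completes the induction. Let $\mathcal S$ be the final family.

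*The functions.* For $J\in\mathcal S$, put $H_J=\sum_{J'\in\mathcal S,\,|J'|<|J|}b_{J'}$, which is integrable by packing. Let $\alpha_J$ be outer with boundary modulus $c_1b_Je^{-H_J}$, where $c_1\le1$.

Let $\beta_k\le C$ be the sum of the $b_J$ over selected arcs of length $2^{-k}$. Since $\beta_k\le C(1-e^{-\beta_k})$, telescoping gives
$$\sum_Jb_Je^{-H_J}=\sum_k\beta_k\exp\Big(-\sum_{j>k}\beta_j\Big)\le C.$$
A small absolute $c_1$ gives (i) on the circle, and subharmonicity extends it to the disc.

For (ii), choose a dyadic $Q$ such that $z=|z|e^{2\pi ix}$ with $x\in Q$ and $|Q|/2<1-|z|\le|Q|$. Let $J$ be the smallest selected arc containing $Q$, possibly $Q$ itself. Both conditions in (10) fail for this pair. By (8), $\int b_Q\log(1/b_J)\le C|Q|$. Split $H_J$ into the arcs longer than $Q$ and the rest. Then (8) and (9) give $\int b_QH_J\le C(L+1)|Q|$.

The nonnegative harmonic function $-\log|\alpha_J\varphi_{z_J}|$ is therefore bounded by an absolute constant at $z_Q$. Harnack's inequality transfers the bound to $z$.

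*Coloring.* Call two selected arcs *neighbors* if their prescribed boundary moduli both exceed $\theta$ at some point $x$. Fix $Q\in\mathcal S$. Each neighbor $J$ with $|J|\ge|Q|$ has $b_J(x_Q)>\theta^2$, by (8). If $J_0$ is a longest such neighbor and $x$ is a witnessing point, then
$$\sum_{J\in\mathcal S,\ |Q|\le|J|<|J_0|}b_J(x_Q)\le\frac{H_{J_0}(x)}{b_Q(x)}\le\frac{\log(1/\theta)}\theta.$$
Arcs of length $|J_0|$ add at most $C$. So $Q$ has at most $\theta^{-2}(C+\theta^{-1}\log(1/\theta))$ neighbors of equal or greater length. Greedy coloring in order of decreasing length proves (iii). ∎

*Proof of Theorem 2(b).* Fix $\epsilon=\epsilon_0$, $\theta=c_0^8/2$ and $r=r(\theta)$. These are absolute constants. For each $z$, scale the metric of Proposition 4 to have norm one and apply Proposition 5. This gives $\varphi_z$ and $K_z$ with $G_{K_z}\preceq I$. After padding with zero rows, all the $K_z$ have the same number $q\le CN\log\log4\kappa$ of rows. For some $1\le\Lambda\le\kappa^C$ and all $p\ge1$,
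$$\|\varphi_z(A)^pw\|^2\le\Lambda^2\big(\theta^{2p-2}\|Ow\|^2+\|O_{K_z}w\|^2\big).$$

Apply Proposition 6, and abbreviate $K_{z_J},\varphi_{z_J}$ to $K_J,\varphi_J$. Commutant lifting provides analytic matrix functions $V_J,Y_J,E_J$ of norm at most one with
$$O_{K_J}=V_J(S^*)O,\qquad\varphi_J^p(S^*)O=\Lambda\,(\theta^{p-1}E_J+Y_JV_J)(S^*)O.\tag{11}$$
By (i) and (ii), $c_0^{4p}\le\sum_J|\alpha_J^{2p}\varphi_J^p|^2\le1$. The corona theorem gives $\gamma_J$ with
$$\sum_J\gamma_J\alpha_J^{2p}\varphi_J^p=1,\qquad|\gamma_J|\le g:=Cc_0^{-8p}.\tag{12}$$

For each color $i$, sum over the indices of that color to define
$$V^{(i)}=\sum\alpha_J^pV_J,\qquad Y^{(i)}=\Lambda\sum\gamma_J\alpha_J^pY_J.$$
By (i), $\|V^{(i)}\|_\infty\le1$ and $\|Y^{(i)}\|_\infty\le\Lambda g$. All series here converge boundedly and pointwise in the disc. Since $\sum_k\|A^k\|<\infty$, they may be inserted term by term in (5).

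In $\sum_iY^{(i)}V^{(i)}$, the terms with $J\ne J'$ have total norm at most
$$\Lambda g\sum_{J\ne J'\text{ of the same color}}|\alpha_J\alpha_{J'}|^p\le\Lambda g\,\theta^{p-1}.$$
This holds on the circle by (i) and (iii), and in the disc by subharmonicity. The terms with $J=J'$ are evaluated by (11) and (12). Together they give
$$O=\sum_iY^{(i)}(S^*)V^{(i)}(S^*)O+E(S^*)O,\qquad\|E\|_\infty\le2\Lambda g\theta^{p-1}\le C\Lambda2^{-p}.$$
Choose $p\le C\log\kappa$ so that $\|E\|_\infty\le1/2$. Then $g\le\kappa^C$.

Define $K^{(i)}$ by $O_{K^{(i)}}=V^{(i)}(S^*)O$, and stack these $r$ maps to form $K$. It has $rq$ rows, and
$$\frac{\|w\|}{2\sqrt r\,\Lambda g}\le\|O_Kw\|\le\sqrt r\,\|w\|.$$
Hence $\operatorname{cond}G_K\le\kappa^C$. ∎

*Proof of Theorem 1.* The lower bound was proved in Section 5.2. For the upper bound, let $n=\lceil2\ell_*\rceil$ and work in the metric $I$. For $j>n$ we have $1-\sigma_j^2\le\ell_*/j\le1/2$. Since $x\ge4^{-(1-x)}$ on $[1/2,1]$,
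$$\pi_n(z;I)\ge4^{-\ell_*}\ge2^{-n}.$$
Thus $\ell_2\le n\le3\ell_*$. Apply Theorem 2(b) with $\kappa=2$. ∎

## 6 Numerical Computation and Remaining Questions

The indices $\ell_*$ and $\ell_\kappa$ require only singular values and a search over one complex parameter. No Jordan or Frobenius form is needed. Theorem 2(c) also gives a usable design criterion: its objective is nonconvex, but the guarantee holds at every local maximum. We claim no running-time bound, and the absolute constants have not been optimized.

One gap remains in the trade-off. The factor $\log\log4\kappa$ in Theorem 2(b) is a constant for bounded $\kappa$, and part (c) removes it when $\kappa\ge M$. I have not been able to remove it in between. Process noise and finite observation windows are not treated here.
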